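# A Short Proof of the Rate Bounds for Observational Social Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*— Agents in a network learn an unknown state by averaging their own Bayesian posteriors with their neighbors' beliefs. Molavi and Jadbabaie showed that the rate of learning is at most a centrality-weighted sum of Kullback-Leibler divergences. We prove this in a few lines, without using the theorem that beliefs converge. The setting is theirs: finitely many states and signals, positive likelihoods, a strongly connected network, positive self-reliances, and no state excluded by every prior. When the state is identifiable, the same inequality leads to a short proof that learning occurs, exponentially fast, at a rate given by a Lyapunov exponent. We also compute this rate for a fixed network and weak signals. It agrees with the upper bound to first order in the signal strength. Contrary to the original tightness claim, its ratio to the bound stays away from one whenever there are at least two agents.**

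## I. Introduction

People who cannot share their evidence can often still share their conclusions, and it is natural to ask how much speed is lost in doing so. Molavi and Jadbabaie [1] studied this question in the model of Jadbabaie, Molavi, Sandroni, and Tahbaz-Salehi [2]. In each period an agent applies Bayes' rule to a private signal and averages the result with the beliefs of her neighbors. The main theorem of [1], its Proposition 3, bounds the rate of learning by a sum in which each agent's information is weighted by her centrality and her self-reliance. That paper also quotes a positive lower bound from [3], and argues that the two bounds meet when signals are weak.

The obstacle in these results is the denominator in Bayes' rule, which makes the dynamics nonlinear. The proof in [1] handles it by invoking the convergence theorem of [2], waiting until the denominator is near its limit, and tracking the error from then on. The convergence theorem has a long proof of its own. We observe that it is not needed. Once divided by the true likelihood, the denominator has conditional mean one *whatever the agent believes*, so in the long run it can only slow learning down.

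Under the assumptions of [1], recalled in Sections II and III, we obtain three results.

First, we prove the upper bound at full strength from the concavity of the logarithm and one application of the law of large numbers (Proposition 1).

Second, we evaluate the same inequality at the realized state and find that the denominators have no effect on the exponent. This gives the exact rate and its positivity, and hence the two results that [1] quotes from [2] and [3] (Proposition 2).

Third, we settle the tightness claim (Proposition 3). It holds as a statement of first-order agreement in the signal strength. As a statement that the ratio of the rate to the bound tends to one, it is false for every network with at least two agents. For weak, conditionally independent signals, the correct weights are the squares of those in [1].

This paper draws on several earlier ideas. Taking logarithms and weighting by centrality is the opening step of the proof in [1]. At the realized state it appears in [2], where it is used to show that forecasts become accurate. Comparison with a random matrix product is used in [3] and [4]. Kayaalp, İnan, Telatar, and Sayed [5] identify the exact rate with a Lyapunov exponent for the variant in which updated beliefs are averaged, starting from a convergence theorem. They also bound the gap between that rate and the weighted sum of divergences. The decomposition behind (8) below is familiar from directed polymers [6], and formula (9) is an instance of Tuljapurkar's small-noise approximation [7], which we prove here with an error bound. Our contribution is the route, in which convergence is a consequence of the rate estimates, together with the correction of the tightness claim. No result about social learning is assumed.

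## II. Model

### A. Environment

The agents are $1,\dots,n$, and the state lies in a finite set $\Theta$ with at least two elements. We fix the realized state $\theta$, and $\mathbb P$ and $\mathbb E$ refer to it throughout.

At each time $t\geq1$, agent $i$ sees a signal $\omega_{i,t}$ from a finite set $S_i$. The profiles $\omega_t=(\omega_{1,t},\dots,\omega_{n,t})$ are i.i.d. with law $\ell(\cdot|\theta)$, and signals within a profile may be correlated. As in [1], $\ell(s|\theta')>0$ for every $s\in S_1\times\dots\times S_n$ and every $\theta'\in\Theta$. We write $\ell_i$ for the $i$th marginal and $\mathcal F_t$ for the $\sigma$-field generated by $\omega_1,\dots,\omega_t$.

The network is a row-stochastic matrix $A=(a_{ij})$. For $j\neq i$, the entry $a_{ij}$ is positive exactly when $i$ observes $j$. The entry $a_{ii}$ is the *self-reliance* of $i$.

### B. Belief Update

Let $\mu_{i,t}$ be the belief of agent $i$ at time $t$, with $\mu_{i,0}$ her prior. Set

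$$
L_{i,t}(\theta')=\frac{\ell_i(\omega_{i,t}|\theta')}{\ell_i(\omega_{i,t}|\theta)},\qquad
R_{i,t}=\sum_{\tilde\theta\in\Theta}\mu_{i,t-1}(\tilde\theta)\,L_{i,t}(\tilde\theta).
$$

Dividing the numerator and the denominator of Bayes' rule by $\ell_i(\omega_{i,t}|\theta)$ puts the update of [1] in the form

$$
\mu_{i,t}(\theta')=a_{ii}\,\frac{L_{i,t}(\theta')}{R_{i,t}}\,\mu_{i,t-1}(\theta')+\sum_{j\neq i}a_{ij}\,\mu_{j,t-1}(\theta'). \tag{1}
$$

### C. Information

The *information* of agent $i$ against $\theta'$ is

$$
\mathcal I_i(\theta')=D_{\rm KL}\big(\ell_i(\cdot|\theta)\,\|\,\ell_i(\cdot|\theta')\big)=-\mathbb E\log L_{i,t}(\theta'),
$$

and the *total information* is $\mathcal I_{\rm soc}(\theta')=\sum_i\mathcal I_i(\theta')$.

The ratios $L_{i,t}(\theta')$ lie in a fixed interval $[1/K,K]$, have mean one, and are independent of $\mathcal F_{t-1}$. Since $R_{i,t}$ is an average of them with $\mathcal F_{t-1}$-measurable weights,

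$$
R_{i,t}\in[1/K,K],\qquad \mathbb E[R_{i,t}\mid\mathcal F_{t-1}]=1. \tag{2}
$$

## III. Assumptions

The following four conditions are those of [1].

*Assumption 1:* The graph of $A$ is strongly connected.

It follows that $A$ has a unique stationary distribution $\pi=\pi A$, whose entries are positive. The entry $\pi_i$ is the *eigenvector centrality* of $i$.

*Assumption 2:* Every state has positive probability under some agent's prior.

*Assumption 3:* $a_{ii}>0$ for every $i$.

The weights $w_i=\pi_ia_{ii}$ are therefore positive. Moreover $A^n$ is entrywise positive, since any two agents are joined by a path that self-loops pad to length $n$. Update (1) multiplies the vector $\mu_{t-1}(\theta')=(\mu_{i,t-1}(\theta'))_i$ by a nonnegative matrix with the same zero pattern as $A$. By Assumption 2, $\mu_{i,t}(\theta')>0$ for all $i$, all $\theta'$, and all $t\geq n$.

*Assumption 4:* $\mathcal I_{\rm soc}(\theta')>0$ for every $\theta'\neq\theta$.

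This last condition is not needed for the upper bound.

## IV. Learning

Following [1], we measure progress by the average disbelief in the realized state,

$$
\bar D_t=\frac1n\sum_{i=1}^n\sum_{\theta'\neq\theta}\mu_{i,t}(\theta').
$$

The *rate of learning* is its exponential rate of decay. The bounds involve

$$
r(\theta')=\sum_{i=1}^n w_i\,\mathcal I_i(\theta'),\qquad r=\min_{\theta'\neq\theta}r(\theta'),
$$

and the i.i.d. matrices

$$
M_t(\theta')=A+\operatorname{diag}\big(a_{ii}(L_{i,t}(\theta')-1)\big).
$$

These matrices take finitely many values, each nonnegative and with the zero pattern of $A$.

We use two classical limit theorems. The first is the law of large numbers for bounded martingale differences, which follows from Azuma's inequality [8] and the Borel-Cantelli lemma. If $Y_t$ is $\mathcal F_t$-measurable and uniformly bounded, and $\mathbb E[Y_t\mid\mathcal F_{t-1}]$ equals a constant $m$, then

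$$
\sum_{\tau\leq t}Y_\tau=mt+o(t)\qquad\text{a.s.} \tag{3}
$$

The second is the Furstenberg-Kesten theorem [9], by which

$$
\lambda(\theta')=\lim_{t\to\infty}\frac1t\log\|M_t(\theta')\cdots M_1(\theta')\|
$$

exists a.s. and is nonrandom. This is the *top Lyapunov exponent*. It is finite because the diagonal entries are bounded away from zero. We take the norm to be the largest absolute row sum.

Finally, let

$$
\varphi(x)=x-1-\log x,\qquad x>0.
$$

This function is nonnegative, vanishes only at $1$, and increases on $[1,\infty)$. All limits and $o(t)$ terms below hold almost surely.

## V. Bounds on the Rate of Learning

We begin with the main theorem of [1].

*Proposition 1:* Under Assumptions 1–3,

$$
\liminf_{t\to\infty}\frac1t\log\bar D_t\geq-r\qquad\text{a.s.}
$$

*Proof:* For any $\theta'\in\Theta$ and $t\geq n$, let $V_t(\theta')=\sum_i\pi_i\log\mu_{i,t}(\theta')$. Apply the concavity of the logarithm to (1), multiply by $\pi_i$, and sum over $i$. Since $\pi A=\pi$, for $t>n$ we get

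$$
V_t(\theta')-V_{t-1}(\theta')\geq\sum_iw_i\log\frac{L_{i,t}(\theta')}{R_{i,t}}=Y_t+\sum_iw_i\,\varphi(R_{i,t}),
$$

where $Y_t=\sum_iw_i\big(\log L_{i,t}(\theta')+1-R_{i,t}\big)$. By (2), $Y_t$ is bounded and has conditional mean $-r(\theta')$. Summing over time and using (3),

$$
V_t(\theta')\geq-r(\theta')\,t+\sum_{\tau\leq t}\sum_iw_i\,\varphi(R_{i,\tau})+o(t). \tag{4}
$$

The double sum is nonnegative. For $\theta'\neq\theta$ we also have $\log(n\bar D_t)\geq\max_i\log\mu_{i,t}(\theta')\geq V_t(\theta')$. Choosing $\theta'$ with $r(\theta')=r$ completes the proof. ∎

The double sum that was just discarded also yields the lower bound. The next result contains Propositions 1 and 2 of [1], and shows that the lower bound stated there is the exact rate.

*Proposition 2:* Under Assumptions 1–4, for every agent $i$ and every $\theta'\neq\theta$,

$$
\lim_{t\to\infty}\frac1t\log\mu_{i,t}(\theta')=\lambda(\theta')\quad\text{a.s.},\qquad -r(\theta')\leq\lambda(\theta')<0.
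$$

In particular, $\mu_{i,t}(\theta)\to1$ and $\frac1t\log\bar D_t\to-\rho$ a.s., where $\rho=-\max_{\theta'\neq\theta}\lambda(\theta')$ satisfies $0<\rho\leq r$.

*Proof:* We first remove the denominators. Evaluate (4) at the realized state. Since $V_t(\theta)\leq0$ and $r(\theta)=0$, we get $\sum_{\tau\leq t}\varphi(R_{i,\tau})=o(t)$ for each $i$. On $[1/K,K]$, the function $(\log x)^2$ is at most a constant times $\varphi(x)$. By the Cauchy-Schwarz inequality, the numbers $\epsilon_t=\max_i|\log R_{i,t}|$ therefore satisfy $\sum_{\tau\leq t}\epsilon_\tau=o(t)$.

Now fix $\theta'\neq\theta$, write $M_t=M_t(\theta')$, and let $x_t=M_t\cdots M_1\mathbf 1$, where $x_0=\mathbf 1$ is the all-ones vector. By (1), entrywise,

$$
e^{-\epsilon_t}M_t\,\mu_{t-1}(\theta')\leq\mu_t(\theta')\leq e^{\epsilon_t}M_t\,\mu_{t-1}(\theta').
$$

Both $\mu_n(\theta')$ and $x_n$ are positive vectors, so iterating from time $n$ gives

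$$
\log\mu_{i,t}(\theta')=\log x_{i,t}+o(t). \tag{5}
$$

Next, put $W_t=\pi x_t$ and $u_t=x_t/W_t$. A product of $n$ consecutive matrices $M_t$ has finitely many possible values, all entrywise positive. Its entries thus lie in a fixed interval $[c,C]$ with $c>0$. For $t\geq n$, every $x_{i,t}$ is then between $c$ and $C$ times $\sum_jx_{j,t-n}$. With $h=c/C$, this gives

$$
h\leq u_{i,t}\leq1/h\qquad(t\geq n). \tag{6}
$$

Since $\|M_t\cdots M_1\|=\max_ix_{i,t}$, it follows from (5) and (6) that $\frac1t\log W_t$ and each $\frac1t\log\mu_{i,t}(\theta')$ converge to $\lambda(\theta')$. Inequality (4) then gives $\lambda(\theta')\geq-r(\theta')$.

It remains to show that $\lambda(\theta')<0$. Let $\xi_{i,t}=L_{i,t}(\theta')-1$. Since $\pi A=\pi$,

$$
G_t:=\frac{W_t}{W_{t-1}}=1+\sum_iw_i\,u_{i,t-1}\,\xi_{i,t}. \tag{7}
$$

Here $\sum_iw_iu_{i,t-1}\leq\pi u_{t-1}=1$, so $G_t$ is bounded, and its conditional mean is one. Summing $\log G_\tau=(G_\tau-1)-\varphi(G_\tau)$ and using (3),

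$$
-\lambda(\theta')=\lim_{t\to\infty}\frac1t\sum_{\tau\leq t}\varphi(G_\tau). \tag{8}
$$

For each $i$, let $s_i^*$ maximize $\ell_i(\cdot|\theta')/\ell_i(\cdot|\theta)$, and call the maximum $1+b_i$. Every $b_i$ is nonnegative, and at least one is positive by Assumption 4. Whenever $\tau>n$ and $\omega_\tau=s^*$, (6) and (7) give $G_\tau\geq1+h\sum_iw_ib_i>1$. Such periods have limiting frequency $\ell(s^*|\theta)>0$, so

$$
-\lambda(\theta')\geq\ell(s^*|\theta)\,\varphi\Big(1+h\sum_iw_ib_i\Big)>0.
$$

The last assertions follow by summing over the finitely many agents and false states. ∎

We turn to tightness. For $\theta'\neq\theta$, define the signal strength

$$
\delta=\max_i\max_{s_i\in S_i}\left|\frac{\ell_i(s_i|\theta')}{\ell_i(s_i|\theta)}-1\right|.
$$

When $\ell(\cdot|\theta)$ is held fixed, $\delta\to0$ is equivalent to $\mathcal I_{\rm soc}(\theta')\to0$, which is the regime considered in [1]. The following result is proved in the appendix.

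*Proposition 3:* Suppose that Assumptions 1–4 hold, $\theta'\neq\theta$, and $\delta\leq1/2$. Let $\xi_i=L_{i,1}(\theta')-1$. Then

$$
-\lambda(\theta')=\frac12\,\mathbb E\Big[\Big(\sum_iw_i\xi_i\Big)^2\Big]+O\big(\delta\,\mathcal I_{\rm soc}(\theta')\big). \tag{9}
$$

Moreover:

(a) $0\leq r(\theta')+\lambda(\theta')\leq\delta^2$.

(b) $-\lambda(\theta')\leq\big(\sum_iw_i+O(\delta)\big)\,r(\theta')$.

(c) If the agents' signals are independent given $\theta$, then $-\lambda(\theta')=(1+O(\delta))\sum_iw_i^2\,\mathcal I_i(\theta')$.

All implied constants depend only on $A$.

Part (a) is the sense in which the bounds of [1] agree. The appendix of [1] compares first derivatives with respect to the likelihoods at the point where signals are uninformative. Such a comparison determines the exponent only up to $o(\delta)$, and (a) gives that accuracy. But the exponent and $r(\theta')$ are both $O(\delta^2)$, so the comparison says nothing about their ratio.

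Part (b) shows that the ratio does not tend to one. If $n\geq2$, strong connectivity forces $a_{ii}<1$ for all $i$, and hence $\sum_iw_i<1$. Apply (b) to a state with $r(\theta')=r$. For a fixed network, as all signals become weak,

$$
\limsup\frac{\rho}{r}\leq\sum_i\pi_ia_{ii}<1.
$$

Since $\rho$ is the true rate, no valid lower bound can be asymptotic to $r$ in this regime. For $n=1$ the matrices are scalars and $\rho=r$ exactly.

## VI. Network Topology and Rate of Learning

In this section Assumptions 1–4 hold, $\Theta=\{\theta,\theta'\}$, and signals are conditionally independent. We write $\mathcal I_i$ for $\mathcal I_i(\theta')$. Limits are taken as $\delta\to0$ with the network fixed.

### A. Examples

*Example 1 (two agents):* Let $n=2$ and let every $a_{ij}$ equal $1/2$, so that $w_1=w_2=1/4$. Each agent sees a sign, with $\ell_i(\pm1|\theta)=1/2$ and $\ell_i(\pm1|\theta')=(1\pm\delta)/2$. Both have information $\mathcal I=-\frac12\log(1-\delta^2)$. Then $r=\mathcal I/2$, while Proposition 3(c) gives $\rho=(1+O(\delta))\,\mathcal I/8$. Thus $\rho/r\to1/4$.

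*Example 2 (symmetric networks):* If $A$ is symmetric, then $\pi_i=1/n$, and

$$
r=\frac1n\sum_ia_{ii}\,\mathcal I_i,\qquad\rho=\frac{1+O(\delta)}{n^2}\sum_ia_{ii}^2\,\mathcal I_i.
$$

### B. Efficiency

The benchmark in [1] is a central observer who learns at rate $\mathcal I_{\rm soc}$. Proposition 1 gives $\rho/\mathcal I_{\rm soc}\leq\max_iw_i$ at every signal strength. The conclusion of [1] that large balanced networks are inefficient therefore stands.

For weak signals, Proposition 3(c) shows that the best limiting efficiency is $\max_iw_i^2$. It is attained by giving all the information to an agent with the largest $w_i$. This is the square of the value in [1], so the ranking of networks by their best efficiency is unchanged. In a symmetric network the value is at most $1/n^2$.

## VII. Conclusion

Inequality (4) drives the analysis. At a false state it is the upper bound on the rate of learning. At the realized state it reduces the belief dynamics to a linear system, whose exponent is the time average (8). That average is positive when the state is identifiable. For weak signals and at least two agents, it stays below a fixed fraction, less than one, of the upper bound.

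## Appendix

We prove Proposition 3, keeping the notation from the proof of Proposition 2. Implied constants depend only on $A$.

For $|y|\leq1/2$, the identity $\varphi(1+y)=\int_0^y\frac{z}{1+z}\,dz$ gives

$$
\frac{y^2}3\leq\varphi(1+y)\leq y^2,\qquad\varphi(1+y)=\frac{y^2}2+O(|y|^3). \tag{10}
$$

Since $\mathbb E\xi_i=0$, we have $\mathcal I_i(\theta')=\mathbb E\varphi(1+\xi_i)$. Hence

$$
\mathcal I_i(\theta')\leq\delta^2,\qquad\frac12\,\mathbb E\xi_i^2=(1+O(\delta))\,\mathcal I_i(\theta'). \tag{11}
$$

So $r(\theta')\leq\delta^2$, and (a) follows from $-r(\theta')\leq\lambda(\theta')<0$.

To prove (9), we first show that $u_t=\mathbf 1+O(\delta)$ uniformly in $t$. Let $z_t=\max_i|\xi_{i,t}|$, so that $z_t\leq\delta$. By (7), $|G_t-1|\leq z_t$. Also $0<u_{i,t}\leq1/\pi_i$, because $\pi u_t=1$. Since $u_t=M_tu_{t-1}/G_t$,

$$
e_t:=u_t-Au_{t-1}=\frac{(M_t-A)u_{t-1}+(1-G_t)Au_{t-1}}{G_t}=O(\delta).
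$$

Furthermore $\pi e_t=0$ and $u_0=\mathbf 1$, so

$$
u_t-\mathbf 1=\sum_{k=0}^{t-1}A^ke_{t-k}=\sum_{k=0}^{t-1}(A^k-\mathbf 1\pi)\,e_{t-k}.
$$

As $A^n$ is entrywise positive, the Perron-Frobenius theorem shows that $A^k\to\mathbf 1\pi$ geometrically. The last sum is therefore $O(\delta)$.

Substituting in (7) gives $G_t-1=\sum_iw_i\xi_{i,t}+O(\delta z_t)$. By (10),

$$
\varphi(G_t)=\frac12\Big(\sum_iw_i\xi_{i,t}\Big)^2+O(\delta z_t^2).
$$

Average over time, and apply (3) to the two i.i.d. sequences $(\sum_iw_i\xi_{i,t})^2$ and $z_t^2$. By (11), $\mathbb Ez_t^2\leq\sum_i\mathbb E\xi_i^2=O(\mathcal I_{\rm soc}(\theta'))$. Together with (8), this proves (9).

For (b), the Cauchy-Schwarz inequality gives $(\sum_iw_i\xi_i)^2\leq(\sum_iw_i)(\sum_iw_i\xi_i^2)$. For (c), independence gives $\mathbb E[(\sum_iw_i\xi_i)^2]=\sum_iw_i^2\,\mathbb E\xi_i^2$. In both cases (11) converts second moments into information. The error term in (9) is absorbed because

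$$
\mathcal I_{\rm soc}(\theta')\leq\Big(\min_iw_i\Big)^{-2}\sum_iw_i^2\,\mathcal I_i(\theta')\leq\Big(\min_iw_i\Big)^{-2}r(\theta').
$$

∎
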